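# Minimax Equivalence of Positive-Unlabeled and Supervised Learning under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary classifier sometimes has to be trained from positive and unlabeled (PU) data and then applied to inputs whose distribution has changed. For this *covariate shift* problem, Sakai and Shimizu (2019) proved that the best linear classifier and its risk can be estimated at the root-$n$ rate if the importance function is known. In this paper, we show that supervised rates under squared error carry over to PU data in general, whether or not the importance function is known. We turn an arbitrary supervised estimator into a PU estimator, and we find the exact condition under which this can always be done without increasing the error. Consequently, given enough unlabeled data, PU and supervised learning have the same minimax rates over every class of problems that is closed under label noise. In particular, we obtain the root-$n$ rate for an unknown and arbitrarily rough importance function when the class posterior is regular. For a known importance function, we determine the minimax excess risk up to universal constants, with no assumption on the basis functions or on the tail of the weights, and we attain it in polynomial time.

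## 1 Introduction

A binary classifier is normally trained on examples of both classes, but many data sources record only one of them. A disease registry, for instance, lists confirmed patients, while a population survey contains sick and healthy people without telling them apart. Training a classifier from two such samples is called *PU learning* (Elkan and Noto 2008; du Plessis, Niu, and Sugiyama 2015).

The classifier may also be used on a population other than the one it was trained on. Under the *covariate shift* (Shimodaira 2000), the input distribution changes and the conditional distribution of the label does not. The standard correction weights each loss by the *importance function*, the ratio of the test and training densities.

Sakai and Shimizu (2019) combined this correction with the unbiased PU risk. For the squared loss and a linear-in-parameter model, their Theorem 1 bounds the errors of the learned parameter and of the minimized risk by $\mathcal O_p(n_{\rm P}^{-1/2}+n_{\rm U}^{-1/2})$, where $n_{\rm P}$ and $n_{\rm U}$ are the numbers of positive and unlabeled training points. The theorem assumes a known class-prior $\pi$ and a known importance function. It is asymptotic, its proof needs weights of finite variance, and it has no matching lower bound.

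Much more is known in supervised learning, where matching, doubly robust and kernel methods handle unknown importance functions (Holzmann and Meister 2024; Lee and Ma 2025; Ma, Pathak, and Wainwright 2023). These methods need examples of both classes, and rewriting a risk does not preserve their guarantees.

In this paper, we rewrite the whole estimator. We keep the known class-prior and the squared loss, and prove the following.

- **Exact comparison (Theorem 1).** With Poisson sample sizes, PU data can replace $\nu<\min\{n_{\rm P}/\pi,n_{\rm U}\}$ labeled examples in every squared-error problem with $p(y=+1\mid x)\le\bar\eta$ if and only if $\bar\eta\le(1-\nu\pi/n_{\rm P})(1-\nu/n_{\rm U})$.
- **Minimax equivalence (Theorem 2).** Over any class closed under label noise, PU data attain the supervised minimax rate for a labeled sample of size proportional to $\min\{n_{\rm P}/\pi,n_{\rm U}\}$. The converse holds when $n_{\rm U}\ge n_{\rm P}/\pi$. This is our main result, and it covers both quantities in the theorem of Sakai and Shimizu.
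- **Explicit rates (Theorems 4 and 5).** We obtain the root-$n$ rate without knowing the importance function. When it is known, we find the minimax excess risk for every distribution of the weights and all sample sizes.

**Related work:** Niu et al. (2016) compared PU and supervised learning through upper bounds for empirical risk minimizers. Coudray et al. (2023) and Mansouri and Ben-David (2025) gave nearly matching bounds for VC classes under the zero-one loss, and the latter also studied shifts of the positive class. Hammoudeh and Lowd (2020) and Kumagai et al. (2026) developed methods for other types of shift. These works concern particular methods or hypothesis classes. To our knowledge, no earlier result compares the two kinds of data for all estimators.

Our construction belongs to the theory of *less noisy* channels (Körner and Marton 1977), an ordering that tensorizes and has a $\chi^2$ characterization (Makur and Polyanskiy 2018). Signed maps that preserve means and do not increase variances are known in that theory as *variance-dominating signed lifts*; see Hirche (2026) and the references there. We do not claim this notion or its tensorization. Our contribution is such a lift for PU data, its exact range of validity, and the resulting minimax theorems.

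## 2 Background

This section fixes the notation and recalls the result that we improve.

### 2.1 Problem Setting

A *problem* is a triple $(P,Q,\eta)$. Here $P$ and $Q\ll P$ are the training and test input distributions, and $\eta(x)=p(y=+1\mid x)$ is shared by both. Write

$$w=\frac{dQ}{dP},\qquad f=2\eta-1,\qquad \pi=\int\eta\,dP\in(0,1).$$

The learner knows $\pi$ and receives three independent i.i.d. samples: $n_{\rm P}\ge1$ points from $\eta P/\pi$, $n_{\rm U}\ge1$ points from $P$, and $n_{\rm T}\ge0$ points from $Q$. We read division by $n_{\rm T}=0$ as $\infty$.

The test risk of a function $g$ under the loss $\ell(m)=(1-m)^2/4$ is

$$R(g)=\frac14\int\big[(g+1)^2-4\eta g\big]dQ=R(f)+\frac14\int(g-f)^2dQ.\tag{1}$$

For basis functions $\phi=(\phi_1,\dots,\phi_b)^\top$, let $H=\int\phi\phi^\top dQ$ and $v=\int\phi f\,dQ$. When $H$ exists and is invertible, the best parameter of the model $\beta^\top\phi$ and its risk are

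$$\beta^*=H^{-1}v,\qquad R^*=\tfrac14(1-v^\top H^{-1}v).\tag{2}$$

The model may be misspecified.

We allow *side information* $S$, meaning any random element that is independent of the training samples and whose law depends only on $(P,Q)$. It may contain the test sample, the function $w$, an estimate of $w$ from separate unlabeled data, and a random seed.

An estimator is a measurable function of its samples and $S$. It returns either a vector, measured in a quadratic norm that may depend on $(P,Q)$, or a function, measured in $L^2(Q)$. We write $\|\cdot\|$ in both cases.

### 2.2 Importance-Weighted PU Classification

The *PUc risk* of Sakai and Shimizu (2019) is

$$\widehat R_{\rm PUc}(g)=\frac{\pi}{n_{\rm P}}\sum_{x\text{ positive}}w(x)\big[\ell(g(x))-\ell(-g(x))\big]+\frac1{n_{\rm U}}\sum_{x\text{ unlabeled}}w(x)\ell(-g(x)).\tag{3}$$

They minimize a regularized version of (3) over $g=\beta^\top\phi$, with bounded and linearly independent basis functions. Their rates for $\beta^*$ and $R^*$ follow from a perturbation bound and the central limit theorem for the weighted averages.

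## 3 From Supervised to PU Learning under Covariate Shift

We first construct the lift and use it to compare minimax risks. We then give a polynomial-time reduction for prediction, followed by explicit convergence rates.

### 3.1 Proposed Approach

For a finite measure $\mu$ of mass $|\mu|$, a *Poisson sample of intensity $\mu$* consists of a $\mathrm{Poisson}(|\mu|)$ number of i.i.d. points from $\mu/|\mu|$.

To obtain a Poisson sample from a sample of fixed size $m$, we use its first $\mathrm{Poisson}(m/2)$ points. By Chernoff's bound, this count *overflows*, that is, exceeds $m$, with probability at most $e^{-m/6}$. In the proofs we extend the sample to an infinite i.i.d. sequence and account for overflow separately.

Suppose, then, that the positive and unlabeled samples are Poisson with intensities $a\eta P$ and $uP$. Their expected sizes are $a\pi$ and $u$. Fix $\nu\in(0,u)$ and $t,\kappa\in[0,1]$, and put

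$$c=(1-t)\kappa,\qquad\eta_t=t\eta+c.$$

The posterior $\eta_t$ arises if each label is kept with probability $t$ and is otherwise redrawn, being positive with probability $\kappa$. We aim to imitate a supervised estimator trained on $\mathrm{Poisson}(\nu)$ examples from $(P,\eta_t)$.

Each observed point is labeled $+1$, labeled $-1$, or deleted ($\varnothing$), with the following weights.

| Type of point | $+1$ | $-1$ | $\varnothing$ |
|---|---|---|---|
| positive: $K_{\rm P}$ | $t\nu/a$ | $-t\nu/a$ | $1$ |
| unlabeled: $K_{\rm U}$ | $c\nu/u$ | $(1-c)\nu/u$ | $1-\nu/u$ |

Each row sums to one. Pool the two samples in random order as $(x_i,o_i)_{i=1}^m$, where $o_i\in\{\mathrm P,\mathrm U\}$ is the type. The *lift* of a supervised estimator $A$ is

$$T_tA=\sum_{y\in\{+1,-1,\varnothing\}^m}\Big(\prod_{i=1}^mK_{o_i}(y_i)\Big)\,A\big((x_i,y_i)_{i:\,y_i\ne\varnothing},\,S\big).\tag{4}$$

Let $\mathrm E_{\nu,t}$ denote expectation when $A$ receives $\mathrm{Poisson}(\nu)$ labeled examples from $(P,\eta_t)$. The following theorem is proved in Appendix A.

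**Theorem 1.** *Suppose that one of the following conditions holds:*

*(i) $t=1$, $\nu<\min\{a,u\}$, and $\eta\le(1-\nu/a)(1-\nu/u)$;*

*(ii) $t\le1/2$ and $\nu\le(1-\kappa)\min\{a,u\}/3$, with $\eta$ arbitrary.*

*Then, for every supervised estimator $A$ and every nonrandom $\theta$,*

$$\mathrm E\|T_tA-\theta\|^2\le\mathrm E_{\nu,t}\|A-\theta\|^2.\tag{5}$$

*No method can improve the threshold in (i). Namely, let $\nu<\min\{a,u\}$ and $(1-\nu/a)(1-\nu/u)<\bar\eta\le1$. There are a basis function and two problems, with the same $Q$ and $\pi$ and with $\eta\le\bar\eta$, on which the minimax mean squared error for $\beta^*$, without side information, is strictly larger from the PU samples than from $\mathrm{Poisson}(\nu)$ labeled examples.*

**Discussion:** Take $t=1$, $a=n_{\rm P}/\pi$ and $u=n_{\rm U}$, and let $A=\nu^{-1}\sum_iw(x_i)\ell(y_ig(x_i))$. Then (4) reduces to (3), so the PUc risk is the lift of one additive statistic. Theorem 1 applies to statistics of any form. The absolute values of the weights in (4) can have an exponentially large sum, but the mean squared error does not grow.

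The lift also leaves $P$ and $Q$ unchanged. Any assumption that a supervised method makes about the shift therefore remains valid.

### 3.2 Effect of Missing Negative Data

Let $\mathcal C$ be a class of problems with a common prior $\pi$, and let $\theta=\theta(P,Q,\eta)$ be a target with $\|\theta\|\le\Theta$ on $\mathcal C$. Define

$$M_{\rm PU}(n_{\rm P},n_{\rm U})=\inf_{\widehat\theta}\sup_{\mathcal C}\mathrm E\|\widehat\theta-\theta\|^2,$$

where $\widehat\theta$ uses $S$ and PU samples of these fixed sizes. Define $M_{\rm PN}(n,n_{\rm U})$ in the same way, with $n$ fully labeled training examples in place of the positive sample. We consider either of two conditions.

- **(A)** With each $(P,Q,\eta)$, the class contains $(P,Q,t\eta+(1-t)\pi)$ for all $t\in[0,1]$. Along this segment, $\theta$ is a polynomial in $t$ of degree at most $k$, where $k\ge1$. In this case put $\delta=1-\pi$.
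- **(B)** For some $\delta>0$, every problem in $\mathcal C$ has $\eta\le1-\delta$. The target is arbitrary.

Neither condition restricts the pairs $(P,Q)$. The closure in (A) holds if, apart from its prior, $\eta$ is only required to lie in a convex set containing the constant $\pi$. Examples are Hölder and Sobolev classes, monotone functions, and all measurable functions.

By (2), $\beta^*$ has degree one and $R^*$ has degree two. The regression function $f$ has degree one. With the norm $\|\beta\|^2=\beta^\top H\beta/4$, the squared error for $\beta^*$ is the excess test risk.

Our main result is proved in Appendix B.

**Theorem 2.** *Assume (A) or (B), and let*

$$n=\Big\lfloor\frac{\delta}{24}\min\Big\{\frac{n_{\rm P}}\pi,n_{\rm U}\Big\}\Big\rfloor\ge1,\qquad\xi=\Theta^2e^{-\min\{n,n_{\rm P}\}/6}.$$

*Then*

$$M_{\rm PN}\big(\lceil2n_{\rm P}/\pi\rceil,n_{\rm U}\big)-\xi\ \le\ M_{\rm PU}(n_{\rm P},n_{\rm U})\ \le\ C\,M_{\rm PN}\big(n,\lfloor n_{\rm U}/2\rfloor\big)+(C+2)\xi.$$

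*Under (A), $C$ depends only on $k$; it is $9$ for $k=1$ and $289$ for $k=2$. Under (B), $C=1$.*

If $n_{\rm U}\ge n_{\rm P}/\pi$ and $\delta$ is bounded below, the sample sizes on the two sides agree up to constant factors. Supervised upper and lower bounds then both become PU bounds, up to an exponentially small term. No logarithmic factor is lost, and $C$ does not depend on the dimension or on the shift.

Under (A), the estimator combines lifts at several noise levels and extrapolates to $t=1$. This step follows the idea of simulation-extrapolation (Cook and Stefanski 1994).

### 3.3 Implementation

The sum in (4) has exponentially many terms. For prediction with a known $w$, a second reduction needs only logarithmically many calls to an ordinary regression routine.

Let $Q_0$ be a measure of mass at most one, and define $R_0$ by the first expression in (1), with $Q_0$ in place of $Q$. Suppose that we have independent Poisson samples of intensities $N\eta Q_0$ and $NQ_0$. When $w$ is known, rejection sampling provides such samples, with $Q_0$ the restriction of $Q$ to a set $\{w\le\tau\}$.

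Put $J=\max\{0,\lceil\log_2N\rceil\}$ and $N_j=(3/4)^{J-j}N/4$. Since $\sum_{j=1}^JN_j\le N$, random splitting gives independent batches of intensities $N_j\eta Q_0$ and $N_jQ_0$. Start from $g_0=0$, and for $j=1,\dots,J$ do the following.

1. In batch $j$, give each positive point the response $4+g_{j-1}(x)$ and each unlabeled point the response $-2-g_{j-1}(x)$.
2. Run the regression routine on the pooled batch to obtain $\widehat h_j$.
3. Let $g_j$ be $(g_{j-1}+\widehat h_j)/2$, clipped to $[-1,1]$.

Iterative relabeling also underlies the EM algorithm for presence-only data (Ward et al. 2009), and the gain from averaging two predictors is familiar from aggregation (Audibert 2007). Our responses are chosen so that this gain covers the error of relabeling (see Appendix C).

**Proposition 3.** *Let $\mathcal G$ be any model containing $0$. Suppose that, for every $N'>0$ and every measure $\mu$ of mass at most two on pairs $(x,y)$ with $|y|\le5$, the routine maps a Poisson sample of intensity $N'\mu$ to a function $\widehat h$ with*

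$$\mathrm E\int(\widehat h(x)-y)^2d\mu\le\inf_{h\in\mathcal G}\int(h(x)-y)^2d\mu+\varepsilon(N').$$

*Then*

$$\mathrm ER_0(g_J)-\inf_{h\in\mathcal G}R_0(h)\le\frac1{4N}+\frac1{16}\sum_{j=1}^J2^{j-J}\varepsilon(N_j).$$

### 3.4 Convergence Analysis

**Unknown importance function.** Let $\mathcal F$ be a known, pointwise separable class of $[-1,1]$-valued functions. Suppose that, for all finite sequences of points $x_i$ and real numbers $c_i$,

$$\mathrm E\sup_{h\in\mathcal F}\Big(\sum_i\sigma_ic_ih(x_i)\Big)^2\le D\sum_ic_i^2,\tag{6}$$

where the $\sigma_i$ are independent uniform signs. This holds for norm-bounded subsets of a reproducing kernel Hilbert space with a bounded kernel. By Dudley's entropy bound, it also holds for Hölder balls on $[0,1]^d$ of smoothness greater than $d/2$.

We lift a balancing estimator of the kind used in kernel mean matching and optimal matching (Huang et al. 2006; Yu and Szepesvári 2012; Kallus 2020). The proof is in Appendix D.

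**Theorem 4.** *Suppose that $|\phi_l|\le1$ for all $l$, that $H\succeq\lambda I$ for a known $\lambda>0$, and that $V=\int w^2dP<\infty$. If $f\in\mathcal F$ and $n_{\rm T}\ge1$, there are estimators that use neither $w$ nor $V$ and satisfy*

$$\mathrm E\|\widehat\beta-\beta^*\|_2^2+\mathrm E(\widehat R-R^*)^2\le C_{b,\lambda}(1+D)\Big(\frac V{n_{\rm P}}+\frac V{n_{\rm U}}+\frac1{n_{\rm T}}\Big).$$

*If $w$ is known, the bound holds for arbitrary $f$, with $D=0$ and without the term $1/n_{\rm T}$.*

The last statement is a finite-sample, mean-square form of the rates of Sakai and Shimizu. The first gives root-$n$ rates when $w$ is unknown, unbounded and arbitrarily rough, with no condition on the density or support of $P$.

**Known importance function.** We now drop all conditions on $\phi$, $\eta$ and the moments of $w$. Since $\beta^*$ need not be well defined, we study the excess risk

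$$\mathcal E(g)=R(g)-\inf_\beta R(\beta^\top\phi).$$

Let $G$ be the law of $w(x)$ under $P$; it can be any law on $[0,\infty)$ with mean one. Let $w^\downarrow$ be a nonincreasing function on $(0,1)$ that has law $G$ under the uniform distribution, and set

$$W(z)=\int_0^{\min\{z,1\}}w^\downarrow(s)\,ds.$$

The function $W$ is continuous and concave, with $W(z)\ge\min\{z,1\}$. The Hardy–Littlewood rearrangement inequality gives

$$\int h\,dQ\le W\Big(\int h\,dP\Big)\qquad\text{for }0\le h\le1.\tag{7}$$

Thus $W(z)$ bounds the test probability of any event of training probability $z$. Define

$$\rho=\min\Big\{W(\pi),\ W\Big(\frac{b\pi}{n_{\rm P}}\Big)+\min\Big\{W\Big(\frac b{n_{\rm U}}\Big),\frac b{n_{\rm T}}\Big\}\Big\}.$$

**Theorem 5.** *There is a polynomial-time estimator, with access to $\phi$, $w$, $W$ and $\pi$, such that*

$$\mathrm E\,\mathcal E(\widehat g)\le C\rho$$

*for every problem and every measurable $\phi$, where $C$ is universal.*

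*Conversely, fix any $G$, any $\pi\le1/2$, any $b\ge2$ and any sample sizes. There are $\phi$, $w$ and a finite family of problems, all with prior $\pi$, importance function $w$ and weight law $G$, such that every estimator has $\mathrm E\,\mathcal E(\widehat g)\ge\rho/512$ on some member of the family.*

The proof is in Appendix E. If $w\le B$, the upper bound gives

$$\mathrm E\,\mathcal E(\widehat g)\le Cb\Big(\frac{B\pi}{n_{\rm P}}+\min\Big\{\frac B{n_{\rm U}},\frac1{n_{\rm T}}\Big\}\Big),$$

with no logarithm, eigenvalue or parameter norm. If $w^\downarrow(s)=\gamma s^{\gamma-1}$ with $0<\gamma\le1$, then $W(z)=z^\gamma$ on $[0,1]$. For $\gamma\le1/2$ these weights have infinite variance, so the central limit argument for (3) is unavailable.

Theorem 5 also shows that unlabeled test data can replace unlabeled training data, but cannot replace positive data. Its predictor is not linear in $\phi$. Even in supervised regression, bounds that are free of assumptions on the features require nonlinear predictors (Mourtada, Vaškevičius, and Zhivotovskiy 2021).

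## 4 Conclusions

We compared PU and supervised learning under the covariate shift. A signed lift transfers arbitrary supervised estimators to PU data, and we determined exactly when such a transfer is possible without loss. This gave a general equivalence of minimax rates and root-$n$ estimation with an unknown importance function. For known weights, we obtained the minimax excess risk with a polynomial-time method. Our results concern squared error and a known class-prior, and we do not give an efficient implementation of the general lift.

## A Proof of Theorem 1

Both (i) and (ii) imply the pointwise inequality

$$t^2\nu\Big(\frac\eta a+\frac{\eta^2}{u-\nu}\Big)\le\eta_t(1-\eta_t).\tag{8}$$

It is trivial where $\eta=0$. For $t=1$ and $\eta>0$, it rearranges to $\eta u/(u-\nu)\le1-\nu/a$, which is (i). Under (ii), we have $\eta_t\ge t\eta$ and $1-\eta_t\ge(1-t)(1-\kappa)\ge t(1-\kappa)$. The right side of (8) is then at least $t^2\eta(1-\kappa)$, while the left side is at most $t^2\eta(1-\kappa)(\frac13+\frac12)$.

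Let $\Lambda=a\pi+u$. The pooled sample consists of $\mathrm{Poisson}(\Lambda)$ i.i.d. points from the law

$$\mu(dx,\mathrm P)=a\eta(x)P(dx)/\Lambda,\qquad\mu(dx,\mathrm U)=uP(dx)/\Lambda.$$

Let $\mu'$ be the law that gives a labeled example from $(P,\eta_t)$ with probability $\nu/\Lambda$, and the symbol $\varnothing$ otherwise. For a real function $h$ on the latter space, define

$$Kh(x,o)=K_o(+1)h(x,+1)+K_o(-1)h(x,-1)+K_o(\varnothing)h(\varnothing).$$

We begin with a single observation.

**Lemma 6.** *Under (8), $\int(Kh)^2d\mu\le\int h^2d\mu'$ for every measurable $h$.*

*Proof.* We may assume that the right side is finite. Suppose first that $h(\varnothing)=0$. Fix $x$ and write $h_\pm=h(x,\pm1)$, $\Delta=h_+-h_-$ and $\bar h=h_-+\eta_t\Delta$. Then

$$Kh(x,\mathrm P)=\frac{t\nu}a\Delta,\qquad Kh(x,\mathrm U)=\frac\nu u(\bar h-t\eta\Delta).$$

Hence

$$a\eta\,Kh(x,\mathrm P)+u\,Kh(x,\mathrm U)=\nu\bar h.\tag{9}$$

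For $0<p<1$, the Cauchy–Schwarz inequality gives $p(r-s)^2\le r^2+ps^2/(1-p)$. Using this with $p=\nu/u$, and then (8), we obtain

$$\begin{aligned}
a\eta\,Kh(x,\mathrm P)^2+u\,Kh(x,\mathrm U)^2
&\le\nu\Big[\bar h^2+t^2\nu\Big(\frac\eta a+\frac{\eta^2}{u-\nu}\Big)\Delta^2\Big]\\
&\le\nu\big[\bar h^2+\eta_t(1-\eta_t)\Delta^2\big]\\
&=\nu\big[\eta_th_+^2+(1-\eta_t)h_-^2\big].
\end{aligned}$$

Integration against $P/\Lambda$ proves the claim when $h(\varnothing)=0$. Integrating (9) also shows that $\int Kh\,d\mu=\int h\,d\mu'$.

Since $K1=1$, adding a constant to $h$ adds the same constant to $Kh$. The two means are equal, so both second moments change by the same amount. This proves the general case. □

**Proof of (5).** Each squared norm under consideration is a sum or integral of squares of linear functionals, and $T_t$ is linear. It therefore suffices to treat a real-valued $A$.

Condition on $S$ and on the pooled size $m$. Let $F(z_1,\dots,z_m)$ be the value of $A-\theta$ on the sequence obtained by deleting the entries equal to $\varnothing$. Since $K1=1$, we have $T_tA-\theta=K^{\otimes m}F$. Apply Lemma 6 to one coordinate at a time, holding the others fixed. Tonelli's theorem gives

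$$\int(K^{\otimes m}F)^2d\mu^{\otimes m}\le\int F^2d\mu'^{\otimes m}.$$

Now average over $S$ and $m\sim\mathrm{Poisson}(\Lambda)$. On the right, the entries that survive deletion form a $\mathrm{Poisson}(\nu)$ sample from $(P,\eta_t)$. This proves (5).

**Sharpness.** Choose $\eta_0$ strictly between $(1-\nu/a)(1-\nu/u)$ and $\bar\eta$, and put $r=\eta_0/(a-\nu)$ and $s=1/u$. On the input space $\{-1,+1\}$, let $Q$ be uniform, let $\phi(x)=x$, and define

$$P^\epsilon(x)=\frac{1-\epsilon sx}2,\qquad\eta^\epsilon(x)P^\epsilon(x)=\frac{\eta_0+\epsilon rx}2.$$

For small $|\epsilon|$, this is a problem with prior $\eta_0$ and $\eta^\epsilon\le\bar\eta$. Its target $\beta_\epsilon=\eta^\epsilon(1)-\eta^\epsilon(-1)$ is odd in $\epsilon$ and is nonzero for $\epsilon\ne0$.

Both experiments reduce to independent Poisson counts. Their Fisher informations at $\epsilon=0$ are

$$I_{\rm PU}=\frac{ar^2}{\eta_0}+us^2,\qquad I_{\rm PN}=\frac{\nu r^2}{\eta_0}+\frac{\nu(r+s)^2}{1-\eta_0}.$$

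Therefore

$$I_{\rm PU}-I_{\rm PN}=(r+s)\Big(1-\frac{\nu(r+s)}{1-\eta_0}\Big)<0,$$

because $\nu(r+s)>1-\eta_0$ is equivalent to $\eta_0>(1-\nu/a)(1-\nu/u)$.

In either experiment, let $p_\pm$ be the probability mass functions of the counts at $\pm\epsilon$. Under the uniform prior on these two problems, the posterior mean has risk

$$\beta_\epsilon^2\Big(1-\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\Big)=\beta_\epsilon^2\big(1-\epsilon^2I+o(\epsilon^2)\big),$$

where $I$ is the corresponding information. The expansion follows from differentiability in quadratic mean of the Poisson family.

By the symmetry $x\mapsto-x$, the posterior mean has equal risks on the two problems, so it is minimax. For small $\epsilon$, the PU minimax risk is thus strictly larger. □

## B Proof of Theorem 2

**Lower bound.** By Chernoff's bound, a labeled sample of size $\lceil2n_{\rm P}/\pi\rceil$ has fewer than $n_{\rm P}$ positives with probability at most $e^{-n_{\rm P}/4}$. In that event, output zero. Otherwise, pass its first $n_{\rm P}$ positives, the unlabeled sample and $S$ to a PU estimator. Given the labels, these positives are i.i.d. from $\eta P/\pi$. The risk therefore exceeds that of the PU estimator by at most $\xi$.

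**Upper bound.** Take a supervised estimator that uses $n$ labeled and $\lfloor n_{\rm U}/2\rfloor$ unlabeled points and has risk at most $r$ on $\mathcal C$.

Move $\lfloor n_{\rm U}/2\rfloor$ of our unlabeled points into $S$. Poissonizing the remaining data gives $a=n_{\rm P}/(2\pi)$ and $u\ge n_{\rm U}/4$. Put $\nu=2n$, so that

$$\nu\le\delta\min\{a,u\}/3.$$

Let $A$ apply the supervised estimator to its first $n$ labeled examples, and output zero if it has fewer. On a $\mathrm{Poisson}(\nu)$ sample from any problem in $\mathcal C$, its risk is at most $r+\Theta^2e^{-n/4}\le r+\xi$.

Under (B), we have $(1-\nu/a)(1-\nu/u)\ge(1-\delta/3)^2\ge1-\delta$. By Theorem 1(i), $\widehat\theta=T_1A$ has risk at most $r+\xi$.

Under (A), take $\kappa=\pi$ and $t_j=j/(2k)$ for $j=0,\dots,k$. Let $L_j$ be the Lagrange coefficients such that $q(1)=\sum_jL_jq(t_j)$ for all polynomials $q$ of degree at most $k$. Set $\widehat\theta=\sum_jL_jT_{t_j}A$. Then

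$$\widehat\theta-\theta(P,Q,\eta)=\sum_jL_j\big[T_{t_j}A-\theta(P,Q,\eta_{t_j})\big].$$

Each $(P,Q,\eta_{t_j})$ belongs to $\mathcal C$. It has the same norm and the same law of $S$ as $(P,Q,\eta)$. Theorem 1(ii) and Minkowski's inequality give

$$\mathrm E\|\widehat\theta-\theta\|^2\le C(r+\xi),\qquad C=\Big(\sum_j|L_j|\Big)^2.$$

The coefficients are $(-1,2)$ for $k=1$ and $(3,-8,6)$ for $k=2$.

In both cases, output zero on overflow. This adds at most $\Theta^2(e^{-n_{\rm P}/6}+e^{-n_{\rm U}/12})\le2\xi$. Taking the infimum over supervised estimators completes the proof. □

## C Proof of Proposition 3

Condition on the earlier batches and write $g=g_{j-1}$. All responses lie in $[-5,5]$. Batch $j$ is a Poisson sample of intensity $N_j\mu$, where $\mu$ has mass at most two and

$$L(h):=\int(h(x)-y)^2d\mu=\int\big[(h+2+g)^2+\eta(h-4-g)^2\big]dQ_0.$$

For $h\in L^2(Q_0)$, expanding the squares gives

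$$\frac{L(h)}{16}-\int\eta(1+g)\,dQ_0=R_0\Big(\frac{g+h}2\Big)+\frac1{16}\int\eta(h-g)^2dQ_0$$

and

$$R_0\Big(\frac{g+h}2\Big)=\frac{R_0(g)+R_0(h)}2-\frac1{16}\int(h-g)^2dQ_0.$$

Since $0\le\eta\le1$, it follows that

$$R_0\Big(\frac{g+h}2\Big)\le\frac{L(h)}{16}-\int\eta(1+g)\,dQ_0\le\frac{R_0(g)+R_0(h)}2.$$

Functions outside $L^2(Q_0)$ have infinite $L$ and $R_0$ and can be ignored. Apply the first inequality to $\widehat h_j$ and the second to $h\in\mathcal G$. Clipping does not increase $R_0$, so $\Delta_j=\mathrm ER_0(g_j)-\inf_{\mathcal G}R_0$ satisfies

$$\Delta_j\le\frac{\Delta_{j-1}}2+\frac{\varepsilon(N_j)}{16}.$$

The claim follows from $\Delta_0\le1/4$ and $2^{-J}\le1/N$. □

## D Proof of Theorem 4

Take $t=\kappa=1/2$, so that a label drawn from $\eta_t$ has conditional mean $f/2$. Fix a coordinate $l$, and let $x'_1,\dots,x'_{n_{\rm T}}$ be the test sample. Given $n\ge1$ examples $(x_i,y_i)$ from $(P,\eta_t)$, let $\gamma\in\mathbb R^n$ minimize the strongly convex function

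$$\Psi(\gamma)=\sup_{h\in\mathcal F}\Big(\sum_i\gamma_ih(x_i)-\frac1{n_{\rm T}}\sum_j\phi_l(x'_j)h(x'_j)\Big)^2+4\sum_i\gamma_i^2.$$

Put $A=2\sum_i\gamma_iy_i$, and $A=0$ if $n=0$.

**Lemma 7.** *For every $n\ge0$, we have $\mathrm E(A-v_l)^2\le32(1+D)\big(V/(n+1)+1/n_{\rm T}\big)$.*

*Proof.* The case $n=0$ follows from $|v_l|\le1\le V$. Let $n\ge1$ and $\widetilde v_l=n_{\rm T}^{-1}\sum_j\phi_l(x'_j)f(x'_j)$.

Given all inputs, $A$ has mean $\sum_i\gamma_if(x_i)$ and variance at most $4\sum_i\gamma_i^2$. As $f\in\mathcal F$,

$$\mathrm E(A-\widetilde v_l)^2\le\mathrm E\Psi(\gamma)\le\mathrm E\Psi(\gamma^\circ),\qquad\gamma_i^\circ=w(x_i)\phi_l(x_i)/n.$$

At $\gamma^\circ$, both sums inside the supremum have expectation $\int\phi_lh\,dQ$. By symmetrization and (6), the expected squared suprema of their deviations are at most $4DV/n$ and $4D/n_{\rm T}$. Hence

$$\mathrm E\Psi(\gamma^\circ)\le\frac{8DV}n+\frac{8D}{n_{\rm T}}+\frac{4V}n.$$

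Together with $\mathrm E(\widetilde v_l-v_l)^2\le1/n_{\rm T}$, this gives $\mathrm E(A-v_l)^2\le16(1+D)(V/n+1/n_{\rm T})$. Finally, $1/n\le2/(n+1)$. □

We now prove the theorem. Let $a=n_{\rm P}/(2\pi)$, $u=n_{\rm U}/2$ and $\nu=\min\{a,u\}/6$, and treat the test sample as side information. Let $\widehat v_l$ be $T_{1/2}A$ clipped to $[-1,1]$, or zero on overflow.

For $n\sim\mathrm{Poisson}(\nu)$, we have $\mathrm E(n+1)^{-1}\le1/\nu$. Theorem 1(ii) and Lemma 7 yield

$$\mathrm E(\widehat v_l-v_l)^2\le32(1+D)\Big(\frac V\nu+\frac1{n_{\rm T}}\Big)+e^{-n_{\rm P}/6}+e^{-n_{\rm U}/6}.$$

This has the required order, since $1/\nu\le12/n_{\rm P}+12/n_{\rm U}$ and $e^{-m/6}\le3/m$.

Let $\widehat H$ be the Frobenius projection of $n_{\rm T}^{-1}\sum_j\phi(x'_j)\phi(x'_j)^\top$ onto the convex set $\{H':H'\succeq\lambda I\}$. Then $\mathrm E\|\widehat H-H\|_{\rm Fro}^2\le b^2/n_{\rm T}$.

Define $\widehat\beta$ and $\widehat R$ by substituting $(\widehat H,\widehat v)$ into (2). Both maps in (2) are Lipschitz on $\{H'\succeq\lambda I\}\times[-1,1]^b$, with constants depending only on $b$ and $\lambda$. This proves the first statement.

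If $w$ is known, use $A=2\sum_i\gamma_i^\circ y_i$, which for $n\ge1$ is unbiased with variance at most $4V/n$. Form $\widehat H$ from the $w$-weighted average over the unlabeled training sample, so that $\mathrm E\|\widehat H-H\|_{\rm Fro}^2\le b^2V/n_{\rm U}$. The rest of the argument is unchanged. □

## E Proof of Theorem 5

**Upper bound.** We use the following theorem of Forster and Warmuth (2002); see also Mourtada, Vaškevičius, and Zhivotovskiy (2021, Eqs. (4) and (9)). From $n\ge1$ i.i.d. examples with $|y|\le Y$ and arbitrary features in $\mathbb R^b$, their leverage-corrected least-squares predictor has expected squared error at most $2Y^2b/n$ above the infimum over linear predictors. The predictor is computable in polynomial time.

Predicting zero when $n=0$ gives the bound $4Y^2b/(n+1)$ for all $n\ge0$. For a Poisson sample of intensity $N'\mu$, we have $|\mu|\,\mathrm E(n+1)^{-1}\le1/N'$. Proposition 3 therefore applies to the linear model with $\varepsilon(N')=100b/N'$, and gives

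$$\mathrm ER_0(g_J)-\inf_\beta R_0(\beta^\top\phi)\le\frac1{4N}+\frac{25b}N\sum_{i\ge0}\Big(\frac23\Big)^i\le\frac{76b}N.\tag{10}$$

We describe three estimators and use the one with the smallest bound. The first is the constant $-1$. By (1) and (7),

$$\mathcal E(-1)\le R(-1)-R(f)=\int\eta^2dQ\le W(\pi).\tag{11}$$

The other two use the positive sample and one of the unlabeled samples, whose size we call $n'$.

- With the training sample, put $z=\max\{b\pi/n_{\rm P},\,b/n_{\rm U}\}$ and $N=b/(2W(z))$.
- With a nonempty test sample, put $z=b\pi/n_{\rm P}$ and $N=\min\{b/(2W(z)),\,n_{\rm T}/2\}$.

If $z\ge1$, then (11) already gives the bound $W(z)$, so assume $z<1$. Put $\tau=W(z)/z$ and let $Q_0$ be the restriction of $Q$ to $\{w\le\tau\}$. Since $\tau\ge w^\downarrow(z)$, we have $P(w>\tau)\le z$. Thus $Q(w>\tau)\le W(z)$ by (7).

Poissonize the two samples and discard the points with $w>\tau$. Keep each remaining positive point with probability $2\pi Nw(x)/n_{\rm P}$. Keep each remaining unlabeled point with probability $2Nw(x)/n_{\rm U}$ for the training sample, or $2N/n_{\rm T}$ for the test sample. These probabilities are at most one by the choices of $N$ and $z$, which give $N\tau\le b/(2z)$. The retained samples have intensities $N\eta Q_0$ and $NQ_0$.

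Predict with $g_J$ on $\{w\le\tau\}$ and with zero elsewhere. The risk is $R_0(g_J)+Q(w>\tau)/4$, and every competitor has $R\ge R_0$. By (10), the expected excess risk is at most

$$\frac{76b}N+\frac{W(z)}4.$$

On overflow, output $-1$. No predictor has risk below $R(f)$, so by (11) this adds at most

$$W(\pi)\big(e^{-n_{\rm P}/6}+e^{-n'/6}\big)\le3W(\pi/n_{\rm P})+3/n',$$

where we used the concavity of $W$. Also $1/n_{\rm U}\le W(b/n_{\rm U})$. Up to universal constants, the two bounds are therefore

$$W(b\pi/n_{\rm P})+W(b/n_{\rm U})\qquad\text{and}\qquad W(b\pi/n_{\rm P})+b/n_{\rm T}.$$

Together with (11), they prove the upper bound.

**Lower bound.** We use Assouad's method. Let $k=b-1$, and let $\bar P$ be the uniform distribution on inputs

$$(s,j,e)\in(0,1)\times\{1,\dots,k\}\times\{\pm1\}.$$

Put $w=w^\downarrow(s)$ and $\bar Q=w\bar P$. Fix $z\in(0,\pi]$, and let *cell $j$* be the set of inputs with $s\le z$ and second coordinate $j$. Let $\phi_j$ equal $e$ on cell $j$ and zero elsewhere, and let $\phi_b=\mathbf 1\{s>z\}$.

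For $\sigma\in\{\pm1\}^k$, set $\eta_\sigma=1/2+\sigma_je/4$ on cell $j$. We consider two families.

- **Family I.** Take $P_\sigma=\bar P$, and set $\eta_\sigma=(\pi-z/2)/(1-z)$ on $\{s>z\}$. Only the positive sample depends on $\sigma$.
- **Family II.** Take $dP_\sigma/d\bar P=1-\sigma_je/2$ on cell $j$, and $1$ on $\{s>z\}$. Set $\eta_\sigma=(\pi-3z/8)/(1-z)$ on $\{s>z\}$. On each cell, $\eta_\sigma\,dP_\sigma/d\bar P=3/8$, so only the two unlabeled samples depend on $\sigma$.

In both families, $\eta_\sigma\in[0,1]$ because $z\le\pi\le1/2$, and the prior is $\pi$. The coordinate $s$ is uniform under $P_\sigma$, so $w$ has law $G$ and $Q_\sigma=wP_\sigma$ is a probability measure. Moreover, $f_\sigma=2\eta_\sigma-1$ is in the span of $\phi$, and $Q_\sigma\ge\bar Q/2$. Hence

$$\mathcal E(g)\ge\frac18\int(g-f_\sigma)^2d\bar Q.\tag{12}$$

In Family I, take $z=z_1=\min\{\pi,k\pi/n_{\rm P}\}$. In Family II, take $z=z_2$, the largest $z\le\min\{\pi,k/n_{\rm U}\}$ with $W(z)\le k/n_{\rm T}$. In the samples that depend on $\sigma$, the expected number of points in a given cell is, respectively,

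$$\frac{n_{\rm P}z_1}{2k\pi}\le\frac12\qquad\text{and}\qquad\frac{n_{\rm U}z_2+n_{\rm T}W(z_2)}k\le2.$$

Flipping $\sigma_j$ only swaps the probabilities $3/4$ and $1/4$ of the values of $e$ for such points in cell $j$. This contributes a Kullback–Leibler divergence of $\frac12\log3$ per point. The total divergence is at most $\log3$, so Pinsker's inequality bounds the total variation distance by $3/4$.

On cell $j$, the two regression functions differ by one everywhere, and the cell has $\bar Q$-mass $W(z)/k$. For any $g$, its two integrated squared errors on the cell thus sum to at least $W(z)/(2k)$. Averaged over the two problems, the expected error of any estimator on the cell is at least

$$\frac12\Big(1-\frac34\Big)\frac{W(z)}{2k}=\frac{W(z)}{16k}.$$

Summing over $j$, averaging over $\sigma$ and applying (12) gives a worst-case excess risk of at least $W(z)/128$.

Finally, $k\ge b/2$, and $W$ is continuous and concave. Therefore

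$$W(z_1)\ge\tfrac12\min\{W(\pi),W(b\pi/n_{\rm P})\},\qquad W(z_2)\ge\tfrac12\min\{W(\pi),W(b/n_{\rm U}),b/n_{\rm T}\}.$$

The two minima sum to at least $\rho$. One of the families thus has $W(z)\ge\rho/4$, which gives the bound $\rho/512$. □

## References

Audibert, J.-Y. 2007. Progressive mixture rules are deviation suboptimal. In *NIPS*.

Cook, J. R., and Stefanski, L. A. 1994. Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association* 89(428):1314–1328.

Coudray, O.; Keribin, C.; Massart, P.; and Pamphile, P. 2023. Risk bounds for positive-unlabeled learning under the selected at random assumption. *Journal of Machine Learning Research* 24.

du Plessis, M. C.; Niu, G.; and Sugiyama, M. 2015. Convex formulation for learning from positive and unlabeled data. In *ICML*, 1386–1394.

Elkan, C., and Noto, K. 2008. Learning classifiers from only positive and unlabeled data. In *ACM SIGKDD*, 213–220.

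Forster, J., and Warmuth, M. K. 2002. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* 64(1):76–102.

Hammoudeh, Z., and Lowd, D. 2020. Learning from positive and unlabeled data with arbitrary positive shift. In *NeurIPS*.

Hirche, C. 2026. Quantum estimation, channel orders, and private capacity. arXiv:2610.03706.

Holzmann, H., and Meister, A. 2024. Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Huang, J.; Smola, A. J.; Gretton, A.; Borgwardt, K. M.; and Schölkopf, B. 2006. Correcting sample selection bias by unlabeled data. In *NIPS*.

Kallus, N. 2020. Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research* 21.

Körner, J., and Marton, K. 1977. Comparison of two noisy channels. In *Topics in Information Theory*, 411–423.

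Kumagai, A.; Iwata, T.; Takahashi, H.; Nishiyama, T.; Adachi, K.; and Fujiwara, Y. 2026. Importance weighting for unlabeled-unlabeled learning under distribution shift. arXiv:2609.10994.

Lee, J., and Ma, C. 2025. Learning bounds for doubly-robust covariate shift adaptation. arXiv:2511.11003.

Ma, C.; Pathak, R.; and Wainwright, M. J. 2023. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics* 51(2).

Makur, A., and Polyanskiy, Y. 2018. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory* 64(8).

Mansouri, F., and Ben-David, S. 2025. Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354.

Mourtada, J.; Vaškevičius, T.; and Zhivotovskiy, N. 2021. Distribution-free robust linear regression. arXiv:2102.12919.

Niu, G.; du Plessis, M. C.; Sakai, T.; Ma, Y.; and Sugiyama, M. 2016. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. In *NIPS*, 1199–1207.

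Sakai, T., and Shimizu, N. 2019. Covariate shift adaptation on learning from positive and unlabeled data. In *AAAI*.

Shimodaira, H. 2000. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference* 90(2):227–244.

Ward, G.; Hastie, T.; Barry, S.; Elith, J.; and Leathwick, J. R. 2009. Presence-only data and the EM algorithm. *Biometrics* 65(2):554–563.

Yu, Y., and Szepesvári, C. 2012. Analysis of kernel mean matching under covariate shift. In *ICML*.
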